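# Normalized Random Feature Maps for ANOVA Kernels of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The random kernel (RK) feature map approximates the ANOVA kernel by evaluating it at $D$ random sign vectors. Its relative variance can grow exponentially with the order $m$ of the kernel. We show that this instability lies in the length of the feature vector and not in its direction. Once each feature vector is rescaled to its correct length, the worst-case expected error for a pair of real inputs, relative to their kernel norms, is $\Theta((\log D)^{-1/4})$. The worst case is taken over all orders, dimensions, and inputs of nonzero kernel norm. Without rescaling, the features shrink according to an arcsine law, and vanishing worst-case error requires $\log D\ge(2-o(1))m$. We also show that the effect characterizes random signs. For every other real or complex distribution of independent entries with mean 0 and variance 1, up to a phase, the worst-case error after rescaling is at least $1/2$ for every $D$.

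## 1 Introduction

Random feature maps replace a kernel machine by a linear model in a space of moderate dimension (Rahimi and Recht 2008). For kernels built from feature combinations, the dimension required often grows exponentially with the number of features combined (Ahle et al. 2020).

Atarashi, Maji, and Oyama (2019) introduced the *random kernel (RK) feature map* for itemset kernels, including the ANOVA kernel that underlies factorization machines. Each feature is the kernel itself, evaluated between the input and a random vector. They proved that the map is unbiased, and that the Rademacher distribution minimizes its worst-case variance among real distributions with mean 0 and variance 1. Even so, the relative variance for the $m$-order ANOVA kernel can be about $9^m/D$.

The correct length of a feature vector is known, because it costs one more kernel evaluation. Only the direction has to be estimated. We therefore ask how many RK features are needed to get the *angles* right. We have not found this question in the literature.

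**Our contributions.** We show that the answer does not depend on the order, the dimension, or the inputs. The worst-case expected error of the cosine is $\Theta((\log D)^{-1/4})$. We then show that no other distribution of independent, identically distributed entries with mean 0 and variance 1 has this property, apart from a Rademacher distribution multiplied by a phase. Finally, we describe what the unnormalized map computes when $D$ is too small: it multiplies each input's kernel feature vector by an explicit factor, given by an arcsine law.

## 2 Background and Related Work

### 2.1 The ANOVA Kernel and the RK Feature Map

For $1\le m\le d$ and $x,y\in\mathbb R^d$, the $m$-order ANOVA kernel is
$$K(x,y)=\sum_{V\subseteq[d],\,|V|=m}\ \prod_{j\in V}x_jy_j .$$
It can be evaluated in $O(dm)$ time (Blondel et al. 2016). We call $x$ *admissible* if $K(x,x)>0$, that is, if $x$ has at least $m$ nonzero entries. For any other input, the kernel and the RK features vanish identically.

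Given independent Rademacher vectors $\omega_1,\dots,\omega_D\in\{-1,1\}^d$, the RK feature map is
$$Z(x)=D^{-1/2}\big(K(x,\omega_1),\dots,K(x,\omega_D)\big)^\top .$$
For admissible inputs, put
$$k(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}},\qquad S(x,y)=\frac{\langle Z(x),Z(y)\rangle}{\sqrt{K(x,x)K(y,y)}} .$$
Unbiasedness says that $\mathbb E S=k$.

### 2.2 Error Bounds for High-Order Kernels

Atarashi et al. bound the absolute error on the $L^1$ ball of radius $R$ at the scale $R^{2m}/\sqrt D$. On this ball $K(x,x)\le R^{2m}/(m!)^2$, so that bound controls $S-k$ only once $D$ exceeds about $(m!)^4$. Hypercontractivity gives the better bound $\mathbb V[S]\le9^m/D$ (O'Donnell 2014). Krawtchouk polynomials, which are the RK features of the all-ones input, show that the base 9 cannot be lowered (Kirshner and Samorodnitsky 2021).

For polynomial kernels, Ahle et al. (2020) proved exponential lower bounds for tensored sketches. They also designed recursive sketches whose cost is polynomial in the degree and the inverse error, and which embed whole subspaces. Our guarantee concerns pairs of inputs and depends much more heavily on the error. However, it holds for the existing RK features, with a number of kernel evaluations that does not grow with the order at all.

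### 2.3 Normalization and Importance Sampling

Li (2017) showed that normalizing random Fourier features lowers their asymptotic variance. Wacker, Kanagawa, and Filippone (2024) reduced the variance of polynomial sketches with complex weights. Our analysis includes the regime in which the variance is enormous and the empirical squared length is far below its mean.

Chatterjee and Diaconis (2018) showed that importance sampling, self-normalized or not, needs about $e^{\mathrm{KL}}$ samples when the log-likelihood ratio is concentrated. We use their idea of truncating the likelihood ratio near the sample size. The same idea appears in the study of sums of random exponentials (Ben Arous, Bogachev, and Molchanov 2005).

Three other ingredients are known. Elementary symmetric polynomials can be represented by conditioned Bernoulli variables (Hájek 1964). A state with a fixed particle number is an average over phases of product states (e.g., Castin and Dalibard 1997). The $L^2$ mass of a Hermite or Krawtchouk polynomial is spread over the interval containing its zeros (Szegő 1975; Kirshner and Samorodnitsky 2021).

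## 3 Normalized Random Feature Map for the ANOVA Kernel

Algorithm 1 adds one step to the RK feature map.

> **Algorithm 1** Normalized RK Feature Map
>
> **Input:** $x\in\mathbb R^d$, order $m$, and Rademacher vectors $\omega_1,\dots,\omega_D$ shared by all inputs
>
> 1: Compute $Z(x)$ and $K(x,x)$
>
> **Output:** $\hat Z(x)=\sqrt{K(x,x)}\,Z(x)/\|Z(x)\|$, or $0$ if $Z(x)=0$

Let
$$\hat k(x,y)=\frac{\langle\hat Z(x),\hat Z(y)\rangle}{\sqrt{K(x,x)K(y,y)}},\qquad \mathcal R(D)=\sup_{m\le d}\ \sup_{x,y}\ \mathbb E\,|\hat k(x,y)-k(x,y)|,$$
where $x,y\in\mathbb R^d$ are admissible. Thus $\hat k$ is the cosine of the angle between two RK feature vectors. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

**Theorem 1.** *For all $D\ge2$,*
$$c\,(\log D)^{-1/4}\le\mathcal R(D)\le C\,(\log D)^{-1/4}.$$

Hence $D=\exp(\Theta(\varepsilon^{-4}))$ features are necessary and sufficient for Algorithm 1 to have error $\varepsilon$ at every order. No bound on the norm, sparsity, or spread of the inputs is assumed.

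We next give a tail bound. Concatenate $T$ independent copies of $\hat Z$, divide by $\sqrt T$, and let $\hat k_T$ be the resulting estimate of $k$. It is an average of $T$ independent variables in $[-1,1]$, so Hoeffding's inequality gives the following.

**Corollary 1.** *For $D\ge2$, admissible $x,y$, and $\varepsilon>0$,*
$$\mathbb P\Big(|\hat k_T(x,y)-k(x,y)|\ge C(\log D)^{-1/4}+\varepsilon\Big)\le2e^{-T\varepsilon^2/2}.$$

At any fixed accuracy and confidence, $O(\log n)$ Rademacher vectors therefore approximate all normalized kernel values of $n$ inputs, whatever $m$ and $d$ are.

We now turn to other distributions. The RK map stays unbiased if the entries of the $\omega_s$ are drawn independently from any law $\mu$ on $\mathbb C$ with mean 0 and $\mathbb E|\omega|^2=1$. For complex features we use the real part of the Hermitian inner product. Let $\mathcal R_\mu(D)$ be the corresponding worst-case error of Algorithm 1 on real inputs.

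**Theorem 2.** *Let $\mu$ be such a law. Unless $\mu$ is uniform on $\{e^{i\varphi},-e^{i\varphi}\}$ for some $\varphi$, we have $\mathcal R_\mu(D)\ge1/2$ for every $D$.*

The Gaussian, uniform, and Laplace distributions all fail, and so does the uniform distribution on the unit circle. The advantage of random signs is thus qualitative: they alone give an error that tends to zero uniformly in the order.

Theorem 1 also relies on the kernel. For the all-subsets kernel $\prod_j(1+x_jy_j)$ and the all-ones input, every RK feature vanishes with probability at least $1-D2^{-d}$. The theorem therefore does not extend to all itemset kernels.

Finally, Algorithm 1 uses $D+1$ kernel evaluations. It takes $O(Ddm)$ time and $O(Dd)$ memory, as the RK map does.

## 4 Relationship between the RK Feature Map and the Arcsine Law

To describe the unnormalized map, we attach angles $\alpha_j$ to an admissible $x$. If $x$ has more than $m$ nonzero entries, let $\alpha_j=\arctan(rx_j)$, where $r>0$ is the unique number for which
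$$\sum_j\sin^2\alpha_j=m .$$
If it has exactly $m$, let $\alpha_j=\frac\pi2\operatorname{sgn}x_j$, so that the same identity holds. Put $a_j=\sin2\alpha_j$ and
$$\iota(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big],\qquad I_x(t)=\sum_j\iota(ta_j).$$
The *shrinkage factor* of $x$ is
$$\lambda_x=\frac2\pi\arcsin t_x,\qquad t_x=\max\{t\in[0,1]:I_x(t)\le\log D\}.$$

**Theorem 3.** *For all $D\ge2$, all $m\le d$, and all admissible $x,y\in\mathbb R^d$, the Rademacher RK map satisfies*
$$\mathbb E\min\left\{1,\left|\frac{S(x,y)}{\sqrt{\lambda_x\lambda_y}}-k(x,y)\right|\right\}\le C(\log D)^{-1/4}.$$

Although its mean is $K(x,y)$, the RK estimate is typically close to $\sqrt{\lambda_x\lambda_y}\,K(x,y)$. The error is measured relative to $\sqrt{\lambda_x\lambda_y}$, which may be arbitrarily small. This is why normalization succeeds. The theorem also determines the worst-case error without normalization.

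**Corollary 2.** *For $m\ge1$ and $D\ge2$, with the supremum over $d\ge m$ and admissible $x,y$,*
$$\sup\ \mathbb E\min\{1,|S-k|\}=\frac2\pi\arccos\min\left\{1,\sqrt{\frac{\log D}{2m}}\right\}+O\big((\log D)^{-1/4}\big),$$
*where the implied constant is absolute.*

As $D\to\infty$, this error tends to zero if and only if $\log D\ge(2-o(1))m$.

The idea behind Theorem 3 is as follows. An RK feature is an average, over an angle $\theta$, of product functions. The squared modulus of each is a probability density with Kullback–Leibler divergence $I_x(|\cos\theta|)$ from the Rademacher distribution. A sample of size $D$ sees only the angles with divergence below $\log D$, and these form a fraction $\lambda_x$ of the circle. Some angles are always seen, because the divergence vanishes at $\theta=\pm\pi/2$. Moreover, every part of the circle carries the same kernel.

## 5 Proofs

Write $\ell=\log D$ and $\delta=\ell^{-1/4}$. The upper bounds are trivial for $\ell<3$, so we assume $\ell\ge3$. Integrals over angles use the uniform probability measure on the circle, and $|J|$ is the measure of $J$. We write $\hat{\mathbb E}h=D^{-1}\sum_sh(\omega_s)$ and $\mathbb E[h;B]=\mathbb E[h\mathbf 1_B]$. We omit the subscript $x$ when there is only one input.

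We use two elementary inequalities:
$$|\operatorname{artanh}u|\sqrt{1-u^2}\le|u|\qquad(|u|<1),\tag{1}$$
$$\arcsin t'-\arcsin t\le2t'\sqrt{1-t/t'}\qquad(0\le t\le t'\le1,\ t'>0).\tag{2}$$
The first is $|v|\le|\sinh v|$ with $u=\tanh v$. The left side of the second is $t'\int_{t/t'}^1(1-t'^2v^2)^{-1/2}dv$, and the integrand is at most $(1-v)^{-1/2}$.

### 5.1 Phase Representation

**Lemma 1.** *If a sum $X$ of independent Bernoulli variables has integer mean $m$ and variance $\sigma^2$, then $c/(1+\sigma)\le\mathbb P(X=m)\le C/(1+\sigma)$.*

*Proof.* An integer mean of such a sum is a mode (Darroch 1964). Chebyshev's inequality then gives the lower bound. The upper bound follows from Fourier inversion and $|\mathbb Ee^{i\phi X}|\le e^{-\sigma^2(1-\cos\phi)}$. ∎

Fix an admissible $x$, and take Bernoulli variables with means $\sin^2\alpha_j$. Their sum has mean $m$ and standard deviation $\sigma=\|a\|/2$. Let $P$ be the probability that it equals $m$, and let $N=\lfloor\sigma\rfloor+1$. Then $c/N\le P\le C/N$. Define
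$$A_\theta(\omega)=\prod_j\big(\cos\alpha_j+e^{i\theta}\omega_j\sin\alpha_j\big),\qquad f_J=P^{-1/2}\int_Je^{-im\theta}A_\theta\,d\theta .$$
The function $f_J$ is real when $J=-J$.

The coefficient of $e^{im\theta}$ in $A_\theta$ is a positive multiple of $K(x,\omega)$, and its second moment is $P$. So when $J$ is the whole circle, $f_J$ equals
$$f_x(\omega):=K(x,\omega)/\sqrt{K(x,x)},$$
and $S(x,y)=\hat{\mathbb E}[f_xf_y]$. Moreover,
$$|A_\theta(\omega)|^2=\prod_j(1+\omega_ja_j\cos\theta).$$
This is the density of independent signs with means $a_j\cos\theta$. We write $\mathbb E_\theta$ for expectation under that law.

**Lemma 2.** *For every measurable $J$ and every $\tau\in[-1,1]^d$,*
$$\mathbb E\big[|f_J|^2e^{\langle\tau,\omega\rangle}\big]\le C\int_J\mathbb E_\theta e^{\langle\tau,\omega\rangle}\,d\theta .$$
*In particular, $\mathbb E|f_J|^2\le C|J|$.*

*Proof.* The inner product $\langle g,h\rangle_\tau=\mathbb E[g\bar he^{\langle\tau,\omega\rangle}]$ factorizes over coordinates. The $j$-th factor of $A_\theta$ corresponds isometrically to
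$$\psi_\theta=2^{-1/2}\big(e^{\tau_j/2}(\cos\alpha_j+e^{i\theta}\sin\alpha_j),\ e^{-\tau_j/2}(\cos\alpha_j-e^{i\theta}\sin\alpha_j)\big)\in\mathbb C^2 .$$
Here $\|\psi_\theta\|^2\le e$ and $|\det(\psi_\theta,\psi_{\theta'})|=|a_j\sin\frac{\theta-\theta'}2|$. Apply the identity $|\langle\psi,\psi'\rangle|^2=\|\psi\|^2\|\psi'\|^2-|\det(\psi,\psi')|^2$ in each coordinate. This gives
$$|\langle A_\theta,A_{\theta'}\rangle_\tau|\le\|A_\theta\|_\tau\|A_{\theta'}\|_\tau\exp\Big(-2e^{-2}\sigma^2\sin^2\tfrac{\theta-\theta'}2\Big).$$
Bound the product of the two norms by the mean of their squares, and integrate over $J\times J$. The exponential factor has integral at most $C/N$ in either variable, which cancels $P^{-1}\le CN$. Finally, $\|A_\theta\|_\tau^2=\mathbb E_\theta e^{\langle\tau,\omega\rangle}$. ∎

### 5.2 Inner and Outer Bands

Since $\iota(u)=\sum_{p\ge1}u^{2p}/(2p(2p-1))$, the ratio $I(t)/t^2$ is nondecreasing, and
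$$2\sigma^2t^2\le I(t)\le3\sigma^2t^2.\tag{3}$$
It follows that $\sqrt{I(t')}-\sqrt{I(t)}\ge\sqrt2\,\sigma(t'-t)$ for $t\le t'$.

Write $I_n=I(n/N)$. We always have $\sigma/N\le1$, and $\sigma/N\ge1/2$ when $N\ge2$. Hence
$$I_n\le3n^2,\qquad\text{and}\qquad\sqrt{I_n}-\sqrt{I_{n-1}}\ge1/\sqrt2\quad\text{if }N\ge2.\tag{4}$$

Up to a null set, we partition the circle into *bands* indexed by $\nu=\pm n$, $1\le n\le N$:
$$J_\nu=\Big\{\theta:\ \tfrac{n-1}N<\pm\cos\theta\le\tfrac nN\Big\}.$$
For each band put
$$f_\nu=f_{J_\nu},\qquad u_\nu=\pm\tfrac{n-1}N\,a,\qquad L_\nu(\omega)=\prod_j(1+u_{\nu j}\omega_j).$$
Then $f_x=\sum_\nu f_\nu$, and
$$\|u_\nu\|\le2n,\qquad|u_{\nu j}|\le1-1/n,\qquad\|a\cos\theta-u_\nu\|\le2\quad(\theta\in J_\nu).\tag{5}$$

Let $n_x=\lfloor Nt_x\rfloor$. A band is *inner* if $n\le n_x$, and *outer* otherwise. By (3), $1\le n_x\le2\sqrt\ell$. Outer bands exist only if $t_x<1$. In that case $I(t_x)=\ell$, so
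$$\sigma t_x\ge\sqrt{\ell/3},\qquad N\ge2,\qquad n_x\ge\sqrt\ell/4.\tag{6}$$
By (2) and $\lambda_x\ge\frac2\pi n_x/N$,
$$|J_\nu|\le\frac2\pi\frac{\sqrt n}N\le\lambda_x\frac{\sqrt n}{n_x}.\tag{7}$$

The *gap* of a band is $g_\nu=\sqrt\ell-\sqrt{I_n}\ge0$ if it is inner, and $g_\nu=n-n_x$ if it is outer.

**Lemma 3.** $\sum_\nu|J_\nu|^{1/2}e^{-g_\nu/32}\le C\sqrt{\delta\lambda_x}$.

*Proof.* For an inner band, (7) gives $|J_\nu|\le\lambda_x/\sqrt n$, and (4) gives $\sqrt\ell\le g_\nu+2n\le2n(1+g_\nu)$. For an outer band, $n\le n_x(1+g_\nu)$, and (6) applies. In both cases,
$$|J_\nu|\le C\delta\lambda_x\sqrt{1+g_\nu}.$$
By (4), the gaps of bands of the same type and sign differ by at least $1/\sqrt2$. Hence $\sum_\nu(1+g_\nu)^{1/4}e^{-g_\nu/32}\le C$. ∎

**Lemma 4.** *For every band $\nu=\pm n$ and every real $z$,*
$$\mathbb E[f_\nu^2;\ \log L_\nu\ge I_n+z]\le C|J_\nu|e^{-z/n},$$
$$\mathbb E[f_\nu^2;\ \log L_\nu\le I_{n-1}-z]\le C|J_\nu|e^{-z/n}.$$

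*Proof.* With $u=u_\nu$,
$$\log L_\nu=I_{n-1}+\sum_j(\omega_j-u_j)\operatorname{artanh}u_j .$$
Let $\theta\in J_\nu$ and $t_0=(n-1)/N$. By convexity of $I$,
$$\mathbb E_\theta\log L_\nu=I(t_0)+(|\cos\theta|-t_0)I'(t_0)\in[I_{n-1},I_n].$$
Under $\mathbb E_\theta$, the variance of $\omega_j$ is at most $1-u_j^2$. By (1) and (5), the variance of $\log L_\nu$ is therefore at most $\|u\|^2\le4n^2$. Also $|\operatorname{artanh}u_j|\le\frac12\log(2n-1)\le n$.

Since $e^w\le1+w+2w^2$ for $|w|\le2$, we obtain
$$\mathbb E_\theta\exp\big(\pm(\log L_\nu-\mathbb E_\theta\log L_\nu)/n\big)\le e^8.$$
Apply Lemma 2 with $\tau_j=\pm n^{-1}\operatorname{artanh}u_j$, and then Markov's inequality. ∎

The next two lemmas say that inner bands are sampled accurately, while outer bands are almost invisible.

**Lemma 5.** *For an inner band and any real function $h$ on $\{-1,1\}^d$,*
$$\mathbb E\big|\hat{\mathbb E}[f_\nu h]-\mathbb E[f_\nu h]\big|\le C\big(|J_\nu|\,\mathbb Eh^2\big)^{1/2}e^{-g_\nu/16}.$$

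*Proof.* Omit the subscript $\nu$. For $\theta\in J$, (5) gives
$$\mathbb E\frac{|A_\theta|^4}L=\prod_j\left(1+\frac{(a_j\cos\theta-u_j)^2}{1-u_j^2}\right)\le e^{4n}.$$
By Hölder's inequality, $f^4\le P^{-2}|J|^3\int_J|A_\theta|^4d\theta$. By (7), $P^{-1}|J|\le C\sqrt n$. Therefore $\mathbb E[f^4/L]\le C|J|^2e^{5n}$.

Let $B=\{\log L<I_n+(g/4-5)n\}$. Since $\ell-I_n\ge g\sqrt\ell\ge gn/2$,
$$\mathbb E[f^4;B]\le C|J|^2e^{I_n+gn/4}\le C|J|^2De^{-g/4}.$$
Lemma 4 gives $\mathbb E[f^2;B^c]\le C|J|e^{-g/4}$. With $M=D|J|e^{-g/8}$, it follows that
$$\mathbb E[f^2;f^2>M]\le\mathbb E[f^2;B^c]+M^{-1}\mathbb E[f^4;B]\le C|J|e^{-g/8}.$$

Now split $fh$ according to whether $f^2\le M$. By the variance bound, the first part contributes at most $(M\,\mathbb Eh^2/D)^{1/2}$. By Cauchy–Schwarz, the second contributes at most $2(\mathbb E[f^2;f^2>M]\,\mathbb Eh^2)^{1/2}$. ∎

**Lemma 6.** *For an outer band, let $G_\nu=\{L_\nu\le Dn^2\}$. Then*
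$$\mathbb E[f_\nu^2;G_\nu]\le C|J_\nu|e^{-g_\nu/4}.$$
*With probability at least $1-C\delta^2$, all of $\omega_1,\dots,\omega_D$ lie in all the sets $G_\nu$.*

*Proof.* If $g_\nu=1$, use Lemma 2. Otherwise, (4) and $I_{n_x+1}>\ell$ give
$$I_{n-1}-\ell\ge\sqrt{I_{n-1}}\big(\sqrt{I_{n-1}}-\sqrt\ell\big)\ge\frac{(n-1)(g_\nu-2)}2\ge\frac{n(g_\nu-2)}4 .$$
Apply Lemma 4 with $z=I_{n-1}-\ell-2\log n$.

Since $\mathbb EL_\nu=1$, Markov's inequality and a union bound show that the failure probability is at most $2\sum_{n>n_x}n^{-2}\le2/n_x$. By (6), this is at most $C\delta^2$. ∎

### 5.3 Proof of Theorem 3

Let $W_x$ be the union of the inner bands of $x$, and let $\tilde f_x=f_{W_x}$. For $y$, write $\beta_j,b_j$ in place of $\alpha_j,a_j$, and mark the objects attached to its bands with primes.

**Step 1: sampling removes the outer bands.** Let $G$ be the event that the conclusion of Lemma 6 holds for both inputs. We claim that
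$$\mathbb E\big[\,|S(x,y)-\mathbb E[\tilde f_x\tilde f_y]|\,;\,G\big]\le C\delta\sqrt{\lambda_x\lambda_y}.\tag{8}$$
The difference is a sum over pairs $(\nu,\nu')$. Each term is $\hat{\mathbb E}[f_\nu f'_{\nu'}]$, centered if both bands are inner. Let $\mathcal E_{\nu\nu'}$ be the expectation of its absolute value times $\mathbf 1_G$.

Suppose first that the two bands have the same type. If both are inner, apply Lemma 5 to the one with the larger gap. If both are outer, apply Lemma 6 and Cauchy–Schwarz. Either way,
$$\mathcal E_{\nu\nu'}\le C(|J_\nu||J'_{\nu'}|)^{1/2}e^{-(g_\nu+g'_{\nu'})/32}.$$
By Lemma 3, these terms sum to at most $C\delta\sqrt{\lambda_x\lambda_y}$.

Suppose next that $\nu$ is inner and $\nu'$ is outer. The remaining case is symmetric. Lemma 6 gives
$$\mathcal E_{\nu\nu'}\le C(|J_\nu||J'_{\nu'}|)^{1/2}e^{-g'_{\nu'}/8}.$$
For a second bound, let $\Delta=\|u_\nu-u'_{\nu'}\|$, and choose a unit vector $\tau$ with $\langle\tau,u_\nu-u'_{\nu'}\rangle=\Delta$. Lemma 2, Hoeffding's lemma, and (5) give
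$$\mathcal E_{\nu\nu'}\le\Big(\mathbb E\big[f_\nu^2e^{-\langle\tau,\omega\rangle}\big]\,\mathbb E\big[(f'_{\nu'})^2e^{\langle\tau,\omega\rangle}\big]\Big)^{1/2}\le C(|J_\nu||J'_{\nu'}|)^{1/2}e^{-\Delta/2}.$$

Since $\nu'$ is outer, $\|u'_{\nu'}\|\ge n_y\ge\sqrt\ell/4$. Hence $\sqrt\ell/4\le2n+\Delta\le2n(1+\Delta)$, and
$$|J_\nu|\le\lambda_x/\sqrt n\le C\delta\lambda_x\sqrt{1+\Delta}.$$
The geometric mean of the two bounds now yields
$$\mathcal E_{\nu\nu'}\le C\sqrt{\delta\lambda_x}\;e^{-\Delta/8}\;|J'_{\nu'}|^{1/2}e^{-g'_{\nu'}/16}.$$
The points $u_\nu$ lie on a line, and those of the same sign are at least 1 apart. So $\sum_\nu e^{-\Delta/8}\le C$ for each $\nu'$. Summing over $\nu'$ with Lemma 3 proves (8).

**Step 2: the inner bands carry the correct kernel.** The expected product of $A_\theta$ for $x$ with the conjugate of $A_{\theta'}$ for $y$ is $\Gamma(\theta-\theta')$, where
$$\Gamma(\phi)=\prod_j\big(\cos\alpha_j\cos\beta_j+e^{i\phi}\sin\alpha_j\sin\beta_j\big).$$
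With $w(\phi)=|W_x\cap(W_y+\phi)|$, we therefore have
$$k=\frac{\int e^{-im\phi}\,\Gamma(\phi)\,d\phi}{\sqrt{P_xP_y}},\qquad\mathbb E[\tilde f_x\tilde f_y]=\frac{\int e^{-im\phi}\,\Gamma(\phi)\,w(\phi)\,d\phi}{\sqrt{P_xP_y}}.\tag{9}$$

The $j$-th factor of $\Gamma$ has squared modulus $1-q_j/4$, where
$$q_j=|e^{i\phi}a_j-b_j|^2+(\cos2\alpha_j-\cos2\beta_j)^2.$$
Put $\gamma_j=\arcsin|a_j|$, $\gamma'_j=\arcsin|b_j|$, and $\rho=\|\gamma-\gamma'\|$. Then $q_j\ge\max(a_j^2,b_j^2)\sin^2\phi$. By the reverse triangle inequality, also $q_j\ge4\sin^2\frac{\gamma_j-\gamma'_j}2$. Hence
$$|\Gamma(\phi)|\le\exp\big(-c\rho^2-c(\sigma_x^2+\sigma_y^2)\sin^2\phi\big).$$
Let $\bar N=\max(N_x,N_y)$. Since $(P_xP_y)^{-1/2}\le C\bar N$, integration gives
$$|k|\le Ce^{-c\rho^2},\qquad(P_xP_y)^{-1/2}\int|\Gamma(\phi)\sin\phi|\,d\phi\le C/\bar N.\tag{10}$$

If $t_x=1$ or $t_y=1$, then $w$ is constant. Otherwise $w$ is $\pi$-periodic with an absolute Lipschitz constant, so $|w(\phi)-w(0)|\le C|\sin\phi|$. In that case (6) also gives $\sqrt{\lambda_x\lambda_y}\ge c\sqrt\ell/\bar N$. In both cases, (9) and (10) imply
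$$\big|\mathbb E[\tilde f_x\tilde f_y]-w(0)k\big|\le C\delta^2\sqrt{\lambda_x\lambda_y}.\tag{11}$$

Here $w(0)=\min(|W_x|,|W_y|)$, and $|W_x|=\frac2\pi\arcsin(n_x/N_x)$. This equals $\lambda_x$ if $t_x=1$. Otherwise it is $(1+O(\delta))\lambda_x$, by (2) and (6). Thus
$$w(0)=(1+O(\delta))\min(\lambda_x,\lambda_y).\tag{12}$$

**Step 3: correlated inputs shrink equally.** For fixed $t\in[0,1]$, the function $\gamma\mapsto\sqrt{\iota(t\sin\gamma)}$ is 1-Lipschitz on $[0,\pi/2]$. Indeed, with $u=t\sin\gamma\in(0,1)$, its derivative is
$$\frac{t\cos\gamma\,\operatorname{artanh}u}{2\sqrt{\iota(u)}}\le1,$$
by $t\cos\gamma\le\sqrt{1-u^2}$, (1), and $\iota(u)\ge u^2/2$. The triangle inequality then gives $|\sqrt{I_x(t)}-\sqrt{I_y(t)}|\le\rho$.

Suppose that $t_x<t_y$. Then $I_x(t_x)=\ell$, and
$$\frac{\sqrt\ell}{t_x}\le\frac{\sqrt{I_x(t_y)}}{t_y}\le\frac{\sqrt\ell+\rho}{t_y}.$$
So $1-t_x/t_y\le\rho\delta^2$, and (2) gives $1-\lambda_x/\lambda_y\le2\delta\sqrt\rho$. The case $t_y<t_x$ is symmetric. By (10), in all cases
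$$|k|\big(\sqrt{\lambda_x\lambda_y}-\min(\lambda_x,\lambda_y)\big)\le C\delta\sqrt\rho\,e^{-c\rho^2}\sqrt{\lambda_x\lambda_y}\le C\delta\sqrt{\lambda_x\lambda_y}.\tag{13}$$

Combining (8) and (11)–(13) with $\mathbb P(G^c)\le C\delta^2$ proves Theorem 3. ∎

**Proof of Corollary 2.** We have $\iota(\sin2\alpha)\le2\sin^2\alpha$. On $[0,\pi/4]$ this follows by differentiating and using (1), and elsewhere it follows by symmetry. Hence $I_x(t)\le t^2I_x(1)\le2mt^2$, so
$$\lambda_x\ge\Lambda:=\frac2\pi\arcsin\min\Big\{1,\sqrt{\ell/(2m)}\Big\}.$$
For the all-ones input, $\sigma^2=m(1-m/d)$. By (3), its shrinkage factor tends to $\Lambda$ as $d\to\infty$.

Theorem 3 gives
$$\mathbb E\min\{1,|S-k|\}=\big(1-\sqrt{\lambda_x\lambda_y}\big)|k|+O(\delta).$$
The supremum of the first term is $1-\Lambda$, approached when $x=y$ is the all-ones input. ∎

### 5.4 Proof of Theorem 1

**Upper bound.** Let $\tilde S(x,y)=S(x,y)/\sqrt{\lambda_x\lambda_y}$. When both feature vectors are nonzero,
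$$\hat k=\tilde S(x,y)\big/\sqrt{\tilde S(x,x)\tilde S(y,y)} .$$
If the three errors $|\tilde S(x,y)-k|$, $|\tilde S(x,x)-1|$, and $|\tilde S(y,y)-1|$ are at most $1/2$, then $|\hat k-k|$ is at most $C$ times their sum. Otherwise we use $|\hat k-k|\le2$. Three applications of Theorem 3 give $\mathcal R(D)\le C\delta$.

**Lower bound.** We have $\mathcal R(D)>0$ for each $D$, because $Z(x)=0$ with positive probability when $m=1$ and $x=(1,1)$. It is thus enough to treat large $D$. We construct two correlated inputs of which only one shrinks.

Let $R$ be a large absolute constant, chosen below. The constants $c,C$ do not depend on $R$, and $D$ is large in terms of $R$. Put
$$b=\tfrac14,\qquad b_1=b-\frac R{16\sqrt d},\qquad b_0=b-\frac R{8\sqrt d},\qquad a=b-\frac R{\sqrt d}.$$
Let $d=2m$ be the largest even integer with $d\,\iota(b_1)\le\ell$. Then $\ell=d\,\iota(b_1)+O(1)$, and $\delta$ is of order $d^{-1/4}$.

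Choose $\alpha,\beta\in(0,\pi/4)$ with $\sin2\alpha=a$ and $\sin2\beta=b$. Let $x$ have $m$ entries $\tan\alpha$ and $m$ entries $\cot\alpha$, and define $y$ in the same way from $\beta$. Both inputs have $r=1$, so $I_x(t)=d\,\iota(ta)$ and $I_y(t)=d\,\iota(tb)$. Thus $t_x=1$ and $t_yb=b_1+O(1/d)$, which gives
$$\lambda_x=1,\qquad\lambda_y\le1-c\sqrt R\,\delta.\tag{14}$$

For this pair, $\Gamma/\cos^d(\beta-\alpha)$ is the characteristic function of a Bernoulli sum with mean $m$ and variance at most $d/4$. Also $d(\beta-\alpha)^2\to4R^2/15$. By (9) and Lemma 1,
$$k\ge c\cos^d(\beta-\alpha)\ge c\,e^{-2R^2/15}.\tag{15}$$

Let $\bar\omega$ be the mean of the entries of $\omega$, and let $B=\{|\bar\omega|>b_0\}$. For fixed $\tau\ge1$, apply Lemma 2 with all weights equal to $\tau/\sqrt d$, and then Hoeffding's lemma. Since $f_x^2$ is even in $\omega$,
$$\mathbb E[f_x^2;B]\le C\int e^{\tau\sqrt d(a\cos\theta-b_0)+\tau^2/2}\,d\theta\le C\delta\,e^{\tau\sqrt d(a-b_0)+\tau^2/2}.$$
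The same bound holds for $y$, with $b$ in place of $a$. Taking $\tau=7R/8$ for $x$ and $\tau=1$ for $y$ gives
$$\mathbb E[f_x^2;B]\le C\delta e^{-49R^2/128},\qquad\mathbb E[f_y^2;B]\le C\delta e^{R/8}.$$

Next, $\prod_j(1+v\omega_j)\le e^{d\iota(\bar\omega)}$ for all $|v|\le1$, with the maximum at $v=\bar\omega$. Outside $B$, therefore,
$$f_x^2\le P_x^{-1}e^{d\iota(b_0)}\le C\sqrt d\,De^{-cR\sqrt d}.$$
Use Cauchy–Schwarz on $B$ and the variance bound outside $B$, as in Lemma 5. We obtain
$$\mathbb E|S(x,y)-k|\le C\delta\,e^{-49R^2/256+R/16}+o(\delta).$$
Since $49/256>2/15$, (15) shows that this is at most $k\delta/10$ when $R$, and then $D$, are large.

By Markov's inequality and Theorem 3, the following three bounds hold together with probability at least $1/2$:
$$S(x,y)\ge k(1-\delta),\qquad S(x,x)\le1+C\delta,\qquad S(y,y)\le\lambda_y(1+C\delta).$$
For large $R$, (14) then gives $\hat k\ge k(1+\delta)$. Fixing such an $R$, we conclude that $\mathcal R(D)\ge k\delta/2$. By (15), this is at least an absolute constant times $\delta$. ∎

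### 5.5 Proof of Theorem 2

Fix $D$. If $U,U'$ are unit complex numbers that are conditionally independent and identically distributed, then
$$\mathbb E|\operatorname{Re}U\bar U'|\ge\mathbb E(\operatorname{Re}U\bar U')^2=\tfrac12+\tfrac12\operatorname{Re}\mathbb E[U^2\bar U'^2]\ge\tfrac12.\tag{16}$$

*Case 1: $\mu$ has an atom at 0.* Let $d=m$, and let $x=y$ be the all-ones input. Then $k=1$, while $\mathbb P(Z(x)=0)\to1$ as $m\to\infty$.

*Case 2: $|\omega|$ is nonzero and nonconstant.* Let $d=m+1$, $x=(1,\dots,1,1,0)$, and $y=(1,\dots,1,0,1)$, so that $k=0$. With $\Pi_s=\prod_{j<m}\omega_{sj}$, the $s$-th kernel values are $\Pi_s\omega_{s,m}$ and $\Pi_s\omega_{s,m+1}$.

For $s\ne s'$, $\log|\Pi_s/\Pi_{s'}|$ is a sum of $m-1$ independent copies of a nondegenerate variable. The probability that such a sum lies in a fixed bounded interval tends to zero (Rogozin 1961). So the index $s^*$ that maximizes $|\Pi_s|$ dominates both feature vectors as $m\to\infty$.

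Let $U,U'$ be the phases of $\omega_{s^*,m}$ and $\omega_{s^*,m+1}$. They are independent and identically distributed, and $\hat k-\operatorname{Re}U\bar U'\to0$ in probability. Now apply (16).

*Case 3: $|\omega|=1$.* Rotating $\mu$ does not change $\hat k$, so we may assume $\kappa=\mathbb E\omega^2\in[0,1]$. The value $\kappa=1$ is the excluded Rademacher case.

Fix $\eta\in(0,1)$. Let $x,y$ be binary vectors with $n$ ones each, of which $\lfloor(1-\eta)n\rfloor$ are shared. As $n\to\infty$, we have $k\to(1-\eta)^m$. The first power sums $n^{-1/2}\sum_jx_j\omega_j$ and $n^{-1/2}\sum_jy_j\omega_j$ converge jointly in distribution to
$$\zeta=\sqrt{1-\eta}\,\zeta_0+\sqrt\eta\,\zeta_1,\qquad\zeta'=\sqrt{1-\eta}\,\zeta_0+\sqrt\eta\,\zeta_2 .$$
Here $\zeta_0,\zeta_1,\zeta_2$ are independent copies of a complex Gaussian, which has a density on $\mathbb C$ because $\kappa<1$.

The normalized second power sums tend to $\kappa$, and the higher ones tend to 0. By Newton's identities,
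$$n^{-m/2}\big(K(x,\omega),K(y,\omega)\big)\to\big(H_m(\zeta),H_m(\zeta')\big),\qquad\text{where }\sum_mH_m(z)t^m=e^{tz-\kappa t^2/2}.$$
The limits are almost surely nonzero, so the expected error converges to that of the limiting features.

Put $h(z)=|z|$ if $\kappa=0$, and $h(z)=|\operatorname{Im}z|$ otherwise. For nonreal $z,z'$ with $h(z')<h(z)$, we have $H_m(z')/H_m(z)\to0$ as $m\to\infty$. This is immediate for $\kappa=0$. For $\kappa>0$, $H_m(z)$ is a multiple of the Hermite polynomial $\mathrm{He}_m(z/\sqrt\kappa)$, and
$$m^{-1/2}\log\big(|\mathrm{He}_m(z)|/\sqrt{m!}\big)\to|\operatorname{Im}z|$$
for nonreal $z$ (Szegő 1975, Section 8.23).

As $m\to\infty$, each limiting feature vector is thus dominated by the coordinate at which $h$ is largest. Let $s^*$ maximize $h(\zeta_0)$ among the $D$ samples. Both dominating coordinates equal $s^*$ with a probability that does not depend on $m$ and tends to 1 as $\eta\to0$.

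Given all the values of $\zeta_0$, the phases of the two features at $s^*$ are independent and identically distributed. Apply (16), let $m\to\infty$ so that $k\to0$, and then let $\eta\to0$. ∎

## 6 Conclusion

We showed that Rademacher RK features estimate angles in the ANOVA feature space with an error bounded independently of the order, the dimension, and the inputs. The exact worst-case rate is $(\log D)^{-1/4}$. The lengths of the feature vectors follow an arcsine law and, in the worst case, become accurate only at $D=e^{(2+o(1))m}$. Among distributions of independent, identically distributed entries with mean 0 and variance 1, only random signs, up to a phase, give a vanishing error uniformly in the order.

These results are theoretical. The worst-case rate is slow, and we have not optimized the constants. The proofs use independent random vectors, so they do not cover the signed circulant version of the RK map.

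## References

Ahle, T. D.; Kapralov, M.; Knudsen, J. B. T.; Pagh, R.; Velingker, A.; Woodruff, D. P.; and Zandieh, A. 2020. Oblivious sketching of high-degree polynomial kernels. In *Symposium on Discrete Algorithms (SODA)*.

Atarashi, K.; Maji, S.; and Oyama, S. 2019. Random feature maps for the itemset kernel. In *AAAI Conference on Artificial Intelligence*.

Ben Arous, G.; Bogachev, L. V.; and Molchanov, S. A. 2005. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132.

Blondel, M.; Fujino, A.; Ueda, N.; and Ishihata, M. 2016. Higher-order factorization machines. In *Advances in Neural Information Processing Systems*.

Castin, Y., and Dalibard, J. 1997. Relative phase of two Bose–Einstein condensates. *Physical Review A* 55.

Chatterjee, S., and Diaconis, P. 2018. The sample size required in importance sampling. *Annals of Applied Probability* 28.

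Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35.

Hájek, J. 1964. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics* 35.

Kirshner, N., and Samorodnitsky, A. 2021. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Transactions on Information Theory* 67.

Li, P. 2017. Linearized GMM kernels and normalized random Fourier features. In *International Conference on Knowledge Discovery and Data Mining (KDD)*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Rahimi, A., and Recht, B. 2008. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*.

Rogozin, B. A. 1961. An estimate for concentration functions. *Theory of Probability and Its Applications* 6.

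Szegő, G. 1975. *Orthogonal Polynomials*. American Mathematical Society, 4th edition.

Wacker, J.; Kanagawa, M.; and Filippone, M. 2024. Improved random features for dot product kernels. *Journal of Machine Learning Research* 25.
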